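# The generalized Wolfe constants fix the dimension-free worst-case order of the DY and FR methods on smooth convex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Kong mixed the DY and HS parameters, and the FR and PRP parameters, with nonnegative weights $a_1,a_2$. They gave each hybrid its own generalized Wolfe line search, with constants $\mu,\sigma_1,\sigma_2$. We ask how these five numbers affect the order of convergence for a convex function with Lipschitz gradient and bounded level set. Let $a_1+2a_2\le1$. If $a_1<1$, the error in $f$ is $O(1/k)$. At $a_1=1$, where the hybrids become DY and FR, it is $O(k^{-p})$ with
$$p_{DY}=\frac{\mu}{1+\sigma_1-\mu},\qquad p_{FR}=\frac{\mu(1-\sigma_2)}{1+2\sigma_1-\mu(1-\sigma_2)}.$$
No larger exponent holds uniformly in the dimension and in the accepted steps. For $a_1$ near 1, the slow behaviour can last on the order of $1/(1-a_1)$ iterations. We also find the exact exponent of FR under the usual generalized Wolfe search with $\sigma_1+\sigma_2\le1$, and it is strictly smaller than $p_{FR}$.

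**Keywords:** Conjugate gradient, Generalized Wolfe line search, Convex optimization, Worst-case rate

## Background

### The conjugate gradient method

To minimize $f:R^n\to R$, a conjugate gradient method forms
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$
where $g_k=\nabla f(x_k)$. It stops if $g_k=0$. We write $f_k=f(x_k)$.

### Selection of step size

Let $0<\mu\le\sigma_1<1$ and $\sigma_2\ge0$. Every step $\alpha_k>0$ must satisfy
$$f_k-f_{k+1}\ge-\mu\alpha_k\langle g_k,d_k\rangle.\tag{2}$$
The generalized Wolfe search adds
$$-\sigma_1|\langle g_k,d_k\rangle|\le\langle g_{k+1},d_k\rangle\le\sigma_2|\langle g_k,d_k\rangle|.\tag{3}$$
This is the strong Wolfe search if $\sigma_2=\sigma_1$, and the standard one if $\sigma_2=\infty$. The conditions that Xu and Kong (2016) impose on their DY–HS hybrid are equivalent to (3). For their FR–PRP hybrid they use a narrower window, with $\sigma_2<1$:
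$$-\sigma_1\min\{|\langle g_k,d_k\rangle|,\|g_k\|^2\}\le\langle g_{k+1},d_k\rangle\le\sigma_2\min\{|\langle g_k,d_k\rangle|,\|g_k\|^2\}.\tag{4}$$

### Selection of the parameter $\beta_k$

The Dai–Yuan and Fletcher–Reeves parameters are
$$\beta_k^{DY}=\frac{\|g_k\|^2}{\langle d_{k-1},g_k-g_{k-1}\rangle},\qquad\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.\tag{5}$$
Xu and Kong mix them with the Hestenes–Stiefel and Polak–Ribière–Polyak parameters. Their hybrids can be written as $\theta_k\beta_k^{DY}$ and $\theta_k\beta_k^{FR}$, where
$$\theta_k=\begin{cases}a_1+a_2\left(1-\dfrac{\langle g_k,g_{k-1}\rangle}{\|g_k\|^2}\right)&\text{if }|\langle g_k,g_{k-1}\rangle|<\|g_k\|^2,\\[2mm]0&\text{otherwise (a restart).}\end{cases}\tag{6}$$
They study global convergence for $0<a_1+2a_2<1/(1+\sigma_2)$ and give no rate. We allow
$$a_1\ge0,\qquad a_2\ge0,\qquad a_1+2a_2\le1.\tag{7}$$

The FR method is known to satisfy $\liminf\|g_k\|=0$ under exact searches (Zoutendijk 1970) and under strong Wolfe searches with $\sigma_1\le1/2$ (Al-Baali 1985; Liu et al. 1995). Dai and Yuan (1996) extended this to $\sigma_1+\sigma_2\le1$. For DY the standard Wolfe search suffices (Dai and Yuan 1999). On convex functions, the estimates in these proofs give a rate of only $O(1/\log k)$.

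Powell (1977) showed that FR can be caught in long sequences of short steps. The test in (6) is his restart test with threshold 1. Das Gupta et al. (2023) obtained non-asymptotic bounds for FR and PRP, assuming strong convexity and exact searches. Polynomial bounds are known for methods modified by further restarts (Chan-Renous-Legoubin and Royer 2022) or by accelerated gradient steps (Karimi and Vavasis 2021). We know of no published polynomial rate for DY or FR themselves on smooth convex functions under Wolfe searches.

For steepest descent, the Wolfe constants change only the factor in the $O(1/k)$ bound. We ask whether this remains true on the triangle (7). Theorem 3 gives $O(1/k)$ everywhere except at the vertex $a_1=1$. There the constants enter the exponent, and Theorem 6 shows that the exponent obtained is exact.

## Convergence rate of the two hybrid methods

### Preliminaries

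We treat the three cases of Table 1 together, and put
$$\gamma=\frac{\mu t_*}{B},\qquad p=\frac{\gamma}{1-\gamma}.\tag{8}$$
Since $\mu\le\sigma_1<1$, we have $\gamma<1/2$ and $p<1$.

**Table 1 The three cases**

| Case | $\beta_k$ | Search | $t_*$ | $B$ | $\gamma$ |
|---|---|---|---|---|---|
| I | $\theta_k\beta_k^{DY}$ | (2), (3), $\sigma_2\le\infty$ | $1$ | $1+\sigma_1$ | $\frac{\mu}{1+\sigma_1}$ |
| II | $\theta_k\beta_k^{FR}$ | (2), (4), $\sigma_2<1$ | $1-\sigma_2$ | $1+2\sigma_1$ | $\frac{\mu(1-\sigma_2)}{1+2\sigma_1}$ |
| III | $\theta_k\beta_k^{FR}$ | (2), (3), $\sigma_1+\sigma_2<1$ | $\frac{1-\sigma_1-\sigma_2}{1-\sigma_1}$ | $\frac{1+\sigma_1}{1-\sigma_1}$ | $\frac{\mu(1-\sigma_1-\sigma_2)}{1+\sigma_1}$ |

A *run* is any finite or infinite sequence (1) whose steps satisfy the stated search. Everything proved for $a_1=1$ also holds for the classical methods without restarts, where $\theta_k\equiv1$.

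As in the classical convergence proofs, we rescale the directions. Let $u_k=d_k/|\langle g_k,d_k\rangle|$ in case I, and $u_k=d_k/\|g_k\|^2$ in cases II and III. Put $u_0=0$ and
$$t_k=-\langle g_k,u_k\rangle,\qquad z_k=-\langle g_k,u_{k-1}\rangle,\qquad\ell_k=\|x_{k+1}-x_k\|.$$
Along a descent direction, the line search conditions become
$$f_k-f_{k+1}\ge\frac{\mu t_k\ell_k}{\|u_k\|},\qquad-\sigma_2\varphi(t_k)\le z_{k+1}\le\sigma_1\varphi(t_k),\tag{9}$$
where $\varphi(t)=\min\{t,1\}$ in case II and $\varphi(t)=t$ otherwise.

### The descent property

**Lemma 1** *Under (7), every $d_k$ is a descent direction, and*
$$u_k=\lambda_ku_{k-1}-w_k\frac{g_k}{\|g_k\|^2}.\tag{10}$$
*Here $\lambda_1=0$, $w_1=t_1=1$, and for $k\ge2$*
$$\begin{aligned}&\text{case I:}&&\lambda_k=\frac{\theta_k}{1-(1-\theta_k)z_k},\quad w_k=1-\lambda_kz_k,\quad t_k=1;\\&\text{cases II, III:}&&\lambda_k=\theta_k,\quad w_k=1,\quad t_k=1+\lambda_kz_k.\end{aligned}\tag{11}$$
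*Moreover $0\le\lambda_k\le1$, $w_k>0$, $t_k\ge t_*$, and*
$$\|u_k\|^2-\lambda_k^2\|u_{k-1}\|^2=\frac{w_k(w_k+2\lambda_kz_k)}{\|g_k\|^2}\le\frac{B\min\{w_k,2\}}{\|g_k\|^2}.\tag{12}$$
*If $\langle g_k,g_{k-1}\rangle\ge0$, then $\lambda_k\le1-\delta$, where $\delta=(1-\sigma_1)(1-a_1)/2$.*

*Proof* We use induction on $k$, the case $k=1$ being clear. By (6) and (7), $0\le\theta_k\le1$. If $\langle g_k,g_{k-1}\rangle\ge0$, then $\theta_k\le a_1+a_2\le(1+a_1)/2$. The equality in (12) follows from (10).

In case I we have $z_k\le\sigma_1<1$ and
$$d_k=-g_k+\frac{\theta_k\|g_k\|^2}{1-z_k}u_{k-1},\qquad-\langle g_k,d_k\rangle=\|g_k\|^2\,\frac{1-(1-\theta_k)z_k}{1-z_k}>0.$$
Division gives (10), (11) and $w_k>0$. Also
$$1-\lambda_k=\frac{(1-\theta_k)(1-z_k)}{1-(1-\theta_k)z_k}\ge(1-\theta_k)(1-\sigma_1).$$
The number $w_k+2\lambda_kz_k=1+\lambda_kz_k=2-w_k$ is at most $B$, and it is negative if $w_k>2$. This proves (12).

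In cases II and III, (10) and (11) follow directly from (1). In case II, $-\sigma_2\le z_k\le\sigma_1$. In case III, induction gives $t_{k-1}\le1/(1-\sigma_1)$, so $-\sigma_2\le(1-\sigma_1)z_k\le\sigma_1$. The stated bounds follow. ∎

### Global convergence rate

**Assumption H** The function $f$ is convex, and its gradient is Lipschitz continuous with constant $L$. The level set $\{x:f(x)\le f_1\}$ lies within distance $R$ of a minimizer $x^*$.

The methods and searches are invariant under translation and scaling of $x$ and $f$. In the next two proofs we therefore take $x^*=0$, $f(x^*)=0$ and $L=R=1$. Then $f_k\le1/2$ and $f_k\le\langle g_k,x_k\rangle\le\|g_k\|$. The positive constants $c,C$ depend only on $\mu,\sigma_1,\sigma_2$.

By (9), $(1-\sigma_1)t_k\le\langle g_{k+1}-g_k,u_k\rangle\le\ell_k\|u_k\|$. This gives Zoutendijk's inequality
$$f_k-f_{k+1}\ge\frac{\mu(1-\sigma_1)t_*^2}{\|u_k\|^2}.\tag{13}$$

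To control $\|u_k\|$, we follow the quantity $-\langle x_k,u_k\rangle$. By convexity, each new gradient raises it. By (2), a line search can lower it only in proportion to the decrease of $f$. Pairing a weighted sum of gradients with $x_k-x^*$ is an old device (Wolfe 1975; Nemirovsky and Yudin 1983). The exponent comes from balancing it against (2).

**Lemma 2** *Suppose that Assumption H and (7) hold, with the above normalization. For each $k$ with $g_k\neq0$ there is an $s\le k$ such that*
$$f_k^2\|u_k\|^2\le C\left(\frac{f_s}{f_k}\right)^{1/\gamma-2}\prod_{j=s+1}^k\lambda_j.\tag{14}$$

*Proof* Define $V_0=0$ and
$$V_k=\lambda_k^2V_{k-1}+\frac{\min\{w_k,2\}}{\|g_k\|^2},\qquad W_k=-\langle x_k,u_k\rangle.$$
By (12), $\|u_k\|^2\le BV_k$. Hence $|\langle x_j,u_k\rangle|\le\sqrt{BV_k}$ for all $j$. Put $A=\sqrt B/(1-2\gamma)$, $M=2A/\gamma$ and
$$\Psi(f,V,W)=fV^\gamma+\left(A-\frac{\gamma W}{\sqrt V}\right)V^{\gamma-1/2}.$$
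When $|W|\le\sqrt{BV}$, the second term lies between $0$ and $2AV^{\gamma-1/2}$. Write $\Psi_k=\Psi(f_k,V_k,W_k)$.

Call $k$ *fresh* if $\lambda_kf_k\sqrt{V_{k-1}}<M$. The index 1 is fresh. Since $f_k\le\|g_k\|$, a fresh index satisfies $f_k^2V_k\le M^2+2$, so (14) holds with $s=k$.

If $k$ is not fresh, we claim that $\Psi_k\le\lambda_k^\gamma\Psi_{k-1}$. We pass from $k-1$ to $k$ in three stages.

(a) *The line search.* Replace $f_{k-1}$ by $f_k$, and $W_{k-1}$ by $W'=-\langle x_k,u_{k-1}\rangle$. By (9),
$$W_{k-1}-W'=\ell_{k-1}\|u_{k-1}\|\le\frac{\|u_{k-1}\|^2(f_{k-1}-f_k)}{\mu t_*}\le\frac{V_{k-1}(f_{k-1}-f_k)}{\gamma}.$$
Thus $\Psi$ does not increase.

(b) *Multiplication by $\lambda_k$.* Replace $(V_{k-1},W')$ by $(\hat V,\hat W)=(\lambda_k^2V_{k-1},\lambda_kW')$. Let $X$ and $Z$ be the two terms of $\Psi(f_k,\hat V,\hat W)$. Since $f_k\sqrt{\hat V}\ge M$, we have $0\le Z\le\gamma X$. Using $e^y\ge1+y$,
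$$\lambda_k^\gamma\Psi(f_k,V_{k-1},W')=X\lambda_k^{-\gamma}+Z\lambda_k^{1-\gamma}\ge X+Z+\big(\gamma X-(1-\gamma)Z\big)\log\frac1{\lambda_k}\ge X+Z.$$

(c) *Addition of the gradient.* Move along the segment from $(\hat V,\hat W)$ to $(V_k,W_k)$. We have
$$W_k-\hat W=\frac{w_k\langle g_k,x_k\rangle}{\|g_k\|^2}\ge f_k(V_k-\hat V),$$
so $dW/dV\ge f_k$. By concavity, $W\le\sqrt{BV}$ on the whole segment. Therefore
$$\frac{d\Psi}{dV}\le\left[\gamma(1-\gamma)\sqrt B-A\left(\tfrac12-\gamma\right)\right]V^{\gamma-3/2}\le0.$$
This proves the claim.

Now let $s$ be the last fresh index before $k$. Since $s+1$ is not fresh, $f_s\sqrt{V_s}\ge M$, and so $\Psi_s\le2f_sV_s^\gamma$. Thus
$$f_kV_k^\gamma\le\Psi_k\le2f_sV_s^\gamma\prod_{j=s+1}^k\lambda_j^\gamma.$$
Raising this to the power $1/\gamma$ and using $f_s^2V_s\le M^2+2$ gives (14). ∎

**Theorem 3** *Suppose that Assumption H and (7) hold. In each case of Table 1, every run satisfies*
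$$f(x_k)-f(x^*)\le CLR^2\min\left\{k^{-p},\ \frac1k+e^{-c(1-a_1)k}\right\},\tag{15}$$
*where $c,C>0$ depend only on $\mu,\sigma_1,\sigma_2$.*

*Proof* We may assume $f_k>0$. By (13), (14) and $f_s\le1$, we have $f_j-f_{j+1}\ge cf_j^{1/\gamma}$ for $j<k$. Since $1/\gamma=1+1/p$, convexity of $y\mapsto y^{-1/p}$ gives $f_{j+1}^{-1/p}-f_j^{-1/p}\ge c/p$. Summation proves the first bound.

For the second bound we may assume $a_1<1$. Suppose $\langle g_j,g_{j-1}\rangle<0$. By (2) and a standard inequality for smooth convex functions (Nesterov 2004, Theorem 2.1.5),
$$\frac{f_{j-1}-f_j}{\mu}\ge f_j-f_{j-1}-\langle g_{j-1},x_j-x_{j-1}\rangle\ge\frac12\|g_j-g_{j-1}\|^2\ge\frac12f_{j-1}^2.$$
Hence $1/f_j-1/f_{j-1}\ge\mu/2$, and there are at most $C/f_k$ such indices $j\le k$.

Let $n_j$ count the other indices in $\{2,\dots,j\}$, and put
$$H_j=(1/\gamma-2)\log(1/f_j)-\delta n_j.$$
Lemmas 1 and 2 give $f_j^2\|u_j\|^2\le C\exp(H_j-\min_{s\le j}H_s)$. If $j<k$ and $H_j$ equals this running minimum, then (13) gives $1/f_{j+1}-1/f_j\ge c$. So the running minimum is attained at no more than $C/f_k$ indices $j\le k$. It falls only at these indices, and by at most $\delta$ each time. Therefore $H_1-H_k\le C\delta/f_k$, which bounds $n_k$. Adding the two counts,
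$$k\le\frac C{f_k}+\frac C\delta\log\frac1{f_k}.$$
One of the two terms is at least $k/2$, and the second bound follows. ∎

## Sharpness of the exponent

Fix $r>p$. We construct a run whose error is of order $k^{-r}$. In case III we now also allow $\sigma_1+\sigma_2=1$, where $p=0$. In case I with $\sigma_2=\infty$ we use the example for $\sigma_2=0$.

The proof of Lemma 2 indicates what is needed. Most steps should stop as early as the search allows. Most of the distance should be covered by rare steps with $t_k\approx t_*$ and near equality in (2). Finally, $f_k$ should be close to $\langle g_k,x_k\rangle$ when $r$ is close to $p$.

We prescribe points, gradients and values, and then interpolate, as in Taylor et al. (2017). The directions are superpositions of planar rotations. Pokutta and Stellato (2026) use such superpositions to build worst cases for Nesterov's method.

### Selection of the slopes

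Let $\bar w_j,\bar t_j$ denote the values that (11) assigns to $z_j$ when $\lambda_j=1$, so that $\bar t_j=\bar w_j+z_j$. For small $\varepsilon\in(0,\mu)$ and large $P$, define a sequence of period $P$ by
$$z_1=\varepsilon^2,\qquad z_{j+1}=(\sigma_1-\varepsilon)\varphi(\bar t_j)\quad(1\le j\le P-2),\qquad z_P=(\varepsilon-\sigma_2)\varphi(\bar t_{P-1}).$$
Then $\bar t_P\ge\varepsilon$, and for all $j$
$$-\sigma_2\varphi(\bar t_j)<z_{j+1}<\sigma_1\varphi(\bar t_j).\tag{16}$$
Choose periodic numbers $q_j$, which will be the mean slopes of the steps, with
$$\max\{z_{j+1},\mu\bar t_j\}<q_j<\bar t_j,\qquad q_P=(\mu+\varepsilon)\bar t_P<1.\tag{17}$$

Let $S$ be the mean of $\bar w_j(\bar w_j+2z_j)$ over a period. As $P\to\infty$ and then $\varepsilon\to0$, we have $S/\operatorname{mean}(\bar w)\to B$ and $q_P\to\mu t_*$. Take periodic $Y_j>0$ with $\operatorname{mean}(Y)=\operatorname{mean}(\bar w)$ and with nearly all their weight at $j=P$. Then $\operatorname{mean}(Yq)/S$ is as close to $\gamma$ as we wish. Since $\gamma<r/(1+r)$, we can fix these choices so that $S>0$ and
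$$b:=\frac{1+r}{r}\cdot\frac{\operatorname{mean}(Yq)}{S}\in(0,1).\tag{18}$$
Let $\eta>0$ be the least of the numbers $\bar t_j-q_j$ and $q_j-z_{j+1}$. Then
$$q_j-q_{j-1}\le\bar w_j-2\eta.\tag{19}$$

### Selection of the search directions

Let $\pi(\omega)$ be a mixture of two centred Gaussian densities, with variance 1 and fourth moment greater than $1+S/\min_j\bar w_j^2$. Put $\chi_0(s)=\int\cos(s\omega)\pi(\omega)\,d\omega$, so that $\chi_0'(s)<0$ for $s>0$.

Let $K$ be a large multiple of $P$. It will be the index of the starting point. Define the probability measure
$$d\nu=\frac{\pi(\omega)-\pi(K\omega)}{1-1/K}\,d\omega.$$
We work in the complex space $L^2(\nu)$, regarded as a real Hilbert space. The unit vectors $e(s)=\exp(\mathrm{i}vs\omega)$ satisfy $\langle e(s),e(s')\rangle=\chi(s-s')$, where
$$\chi(s)=\frac{\chi_0(vs)-K^{-1}\chi_0(vs/K)}{1-1/K}.$$
Choose $v>0$ so that $\chi''(0)=-1$. Then $v\to1$ as $K\to\infty$. The formulas give three facts.

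- The derivatives of $e$ of each fixed order have norms bounded independently of $K$. Since $\int\omega^{-2}d\nu<\infty$, the curve $e$ also has an antiderivative $E$ of constant finite norm, which depends on $K$.
- As $K\to\infty$, $\chi\to\chi_0$ uniformly together with each derivative, and $\chi'\to\chi_0'$ in $L^1(R)$.
- We have $\chi'(s)\le C/K^2$ for $s\ge0$. Also $|\chi|+|\chi'|+|\chi''|\le C\Omega$, where $\Omega(s)=\exp(-|s|)+K^{-1}\exp(-|s|/K)$ has integral 4.

Take any numbers $\lambda_k$, $k>K$, with
$$0\le1-\lambda_k\le\frac1{Kk},\tag{20}$$
and define $w_k,t_k$ from $\lambda_k,z_k$ by (11). From here on, $c$, $C$ and $O(\cdot)$ may depend on $r$ and on the choices fixed above, but not on $K$, the indices or the $\lambda_k$. The symbol $o(1)$ tends to zero as $K\to\infty$, uniformly in the indices and the $\lambda_k$.

Put $G_k=k^{-r/2}$ and
$$U_K=\frac{SK^{1+r}}{1+r},\qquad U_k=\lambda_k^2U_{k-1}+w_k(w_k+2\lambda_kz_k)k^r.$$
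If all $\lambda_k=1$, summation by parts gives $U_k=Sk^{1+r}/(1+r)+O(k^r)$. Under (20), the deviation from that solution grows by $O(k^r/K)$ at step $k$. Hence, with $\tau_k=1/(G_k\sqrt{U_k})$,
$$U_k=(1+o(1))\frac{Sk^{1+r}}{1+r},\qquad\frac{U_k}{U_{k-1}}=1+O(1/k),\qquad\tau_k^2=(1+o(1))\frac{1+r}{Sk}.\tag{21}$$

Set $u_k=\sqrt{U_k}\,e_k$, where $e_k=e(s_k)$ and $s_K=0$. Let $h_k=s_k-s_{k-1}$ be the least positive number for which $\|u_k-\lambda_ku_{k-1}\|=w_k/G_k$. With $\zeta=\lambda_k\sqrt{U_{k-1}/U_k}=1+O(1/k)$, this equation reads
$$(1-\zeta)^2+2\zeta(1-\chi(h_k))=w_k^2\tau_k^2.$$
For large $K$ the solution exists, depends continuously on $\lambda_k$, and satisfies
$$h_k=\bar w_k\tau_k(1+O(1/k)).\tag{22}$$
In particular $s_k\to\infty$. Define
$$g_K=-\frac{u_K}{U_K},\qquad g_k=-\frac{G_k^2}{w_k}(u_k-\lambda_ku_{k-1})\quad(k>K).$$
For $k>K$ we have $\|g_k\|=G_k$, so (10) holds. The recursion for $U_k$ then gives $-\langle g_k,u_{k-1}\rangle=z_k$ and $-\langle g_k,u_k\rangle=t_k$. By (22), with scalar error terms,
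$$g_k=-G_k(1+O(1/k))\left[\frac{e_k-e_{k-1}}{h_k}+O(\tau_k)\,e_{k-1}\right].\tag{23}$$
Consequently
$$\langle g_k,e(s)\rangle=G_k\big[\chi'(s-s_k)+O(\tau_k)\,\Omega(s-s_k)\big].\tag{24}$$

**Lemma 4** *For large $K$ and all $k>K$, we have $|\langle g_k,g_{k-1}\rangle|<\|g_k\|^2$. For $k>K+1$, we also have $\|g_k-g_{k-1}\|\le C/\|u_k\|$.*

*Proof* For $k=K+1$, the inner product is $z_{K+1}/U_K=o(G_k^2)$. For $k>K+1$, Taylor expansion of (23) at $s_{k-1}$ gives
$$g_k-g_{k-1}=-G_k\left[\tfrac12(h_k+h_{k-1})\,e''(s_{k-1})+\xi_ke_{k-1}+O(\tau_k^2)\right]$$
with a scalar $\xi_k=O(\tau_k)$. This proves the norm bound and shows that $\langle g_k,g_{k-1}\rangle>0$.

The component of $e''(s)$ orthogonal to $e(s)$ has squared norm $\chi^{(4)}(0)-1$. By (21), (22) and the choice of $\pi$,
$$\|g_k-g_{k-1}\|^2\ge(1+r-o(1))G_k^2/k.$$
Since $G_{k-1}^2-G_k^2=(r+o(1))G_k^2/k$, we obtain
$$2\big(\|g_k\|^2-\langle g_k,g_{k-1}\rangle\big)=\|g_k-g_{k-1}\|^2-(G_{k-1}^2-G_k^2)>0.\qquad∎$$

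### Construction of the objective function

For $k>K$ define
$$\ell_k=\frac{Y_k}{\|u_k\|},\qquad x_k=-\sum_{l\ge k}\ell_le_l,\qquad f_k=\sum_{l\ge k}\frac{q_l\ell_l}{\|u_l\|}.$$
By (18) and (21), $f_k=(b+o(1))G_k^2$. Since $Y$ and $\bar w$ have the same mean, (22) gives
$$\sum_{l=k}^{k+P-1}\ell_l=G_k(s_{k+P}-s_k)(1+O(1/k)).\tag{25}$$
The corresponding block of $\sum\ell_le_l$ therefore equals $G_k(E(s_{k+P})-E(s_k))+O(G_k/k)$. Summation by parts shows that the series for $x_k$ converges and that $\|x_k\|\le C_KG_k$, where $C_K$ may depend on $K$.

Fix $q_*$ with $\max\{q_P,\mu,1/2\}<q_*<1$. For a length $\ell_K$ still to be chosen, add the starting point and the minimizer:
$$x_K=x_{K+1}-\ell_Ke_K,\qquad f_K=f_{K+1}+\frac{q_*\ell_K}{\|u_K\|},\qquad(x_\infty,g_\infty,f_\infty)=(0,0,0).$$

**Lemma 5** *For large $K$ there are $\ell_K>0$ and $m\in(0,1]$, independent of the $\lambda_k$, such that for all $i,j\in\{K,K+1,\dots,\infty\}$*
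$$D_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle\ge m\big(\|x_i-x_j\|^2+\|g_i-g_j\|^2\big).\tag{26}$$

*Proof* Choose $\rho>0$ so that $-\chi_0''(s)\ge1-\eta/\max_j\bar w_j$ for $|s|\le\rho$. We take $i<j$, put $\Delta=s_j-s_i$, and bound both $D_{ij}$ and $D_{ji}$.

*Near pairs: $i>K$ and $\Delta\le\rho$.* For $k>K$ and $l\ge K$, put
$$A_{k,l}=-\langle g_k,e_l\rangle-\frac{q_l}{\|u_l\|},$$
where $q_K=q_P$ by periodicity. By the definition of $\eta$,
$$A_{k,k}\ge\frac{\eta}{2\|u_k\|},\qquad A_{k,k-1}\le-\frac{\eta}{2\|u_k\|}.$$
By (23), the derivative of $s\mapsto-\langle g_k,e(s)\rangle$ is $G_k(-\chi_0''(s-s_k)+o(1))$. Suppose that $s_{l-1}$ and $s_l$ are within $\rho$ of $s_k$. Then $l/k=1+o(1)$, and (19) and (22) give
$$A_{k,l}-A_{k,l-1}\ge\frac{(\bar w_l-\eta)-(\bar w_l-2\eta)-o(1)}{\|u_k\|}\ge\frac{\eta}{2\|u_k\|}.\tag{27}$$
Now
$$D_{ji}=\sum_{l=i}^{j-1}\ell_lA_{i,l},\qquad D_{ij}=-\sum_{l=i}^{j-1}\ell_lA_{j,l}.$$
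Both are therefore at least $c(j-i)^2/U_i$. By Lemma 4 and the definition of $\ell_l$, we have $\|x_i-x_j\|+\|g_i-g_j\|\le C(j-i)/\sqrt{U_i}$. This gives (26) for these pairs.

*Far pairs: $i>K$ and $\Delta>\rho$.* First let $j$ be finite. Let $G(s)$ be piecewise linear with $G(s_l)=G_l$. For $s\ge s_i$ it satisfies $G\le G_i$ and $|G'|\le C\tau_iG_i$. For $k\in\{i,j\}$, we use (24) and apply (25) to successive blocks of $P$ terms:
$$\langle g_k,x_j-x_i\rangle=\sum_{l=i}^{j-1}\ell_l\langle g_k,e_l\rangle=G_k\int_{s_i}^{s_j}G(s)\chi'(s-s_k)\,ds+O(\tau_iG_i^2).$$
Indeed, the error on a complete block is at most $C\tau_iG_i^2$ times the integral of $\Omega(s-s_k)$ over that block. The last, incomplete block contributes $O(\tau_iG_i^2)$.

Replacing $\chi'$ by $\chi_0'$ costs $o(G_i^2)$. Replacing $G(s)$ by $G_k$ then costs $O(\tau_iG_i^2)$, because $\int|s\chi_0'(s)|\,ds<\infty$. Hence
$$\langle g_i,x_j-x_i\rangle=-G_i^2(1-\chi_0(\Delta))+o(G_i^2),\qquad\langle g_j,x_j-x_i\rangle=G_j^2(1-\chi_0(\Delta))+o(G_i^2).$$
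Also $\chi_0(\Delta)(G_i^2-G_j^2)\le C\tau_i\Delta\chi_0(\Delta)G_i^2=o(G_i^2)$. With $f_k=(b+o(1))G_k^2$, this yields
$$\begin{aligned}D_{ij}&=(1-\chi_0(\Delta))\big[bG_i^2+(1-b)G_j^2\big]+o(G_i^2),\\D_{ji}&=(1-\chi_0(\Delta))\big[(1-b)G_i^2+bG_j^2\big]+o(G_i^2).\end{aligned}$$
Since $0<b<1$ and $\chi_0(\Delta)\le\chi_0(\rho)<1$, both are at least $cG_i^2$. On the other hand, $\|x_i-x_j\|\le2C_KG_i$ and $\|g_i-g_j\|\le2G_i$. This gives (26), and $j=\infty$ follows by taking limits.

*The starting point: $i=K$.* We claim that for all $j>K$
$$-\langle g_j,e_K\rangle\le\frac{\max\{q_P,1/2\}}{\|u_K\|}.\tag{28}$$
This is clear for $j=\infty$. If $\Delta\le\rho$, then (27) gives $A_{j,K}<0$, which implies (28). Otherwise (24) gives
$$-\langle g_j,e_K\rangle\le G_j\chi'(\Delta)+\frac{C\,\Omega(\Delta)}{\|u_j\|}.$$
The first term is at most $CG_j/K^2=o(1/\|u_K\|)$. So (28) holds for all $\Delta\ge\Delta_0$, with $\Delta_0$ independent of $K$. On $[\rho,\Delta_0]$ we have $\chi'\le-c$. The right side is then negative for large $K$, because $1/\|u_j\|=G_j\tau_j$. This proves the claim.

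Now fix $K$. We have
$$D_{Kj}=\ell_K\left(\frac{q_*}{\|u_K\|}+\langle g_j,e_K\rangle\right)+D_{K+1,j},$$
$$D_{jK}=\frac{(1-q_*)\ell_K}{\|u_K\|}+f_j-f_{K+1}-\langle g_K,x_j-x_{K+1}\rangle.$$
The coefficients of $\ell_K$ have a positive lower bound, and the other terms are bounded uniformly in $j$ and the $\lambda_k$. Choose $\ell_K$ so that both expressions are at least 1. The differences $x_K-x_j$ and $g_K-g_j$ are bounded, so (26) holds after decreasing $m$. ∎

**Theorem 6** *Consider any case of Table 1, or case III with $\sigma_1+\sigma_2=1$ and $p=0$. For every $r>p$ there are constants $m,L,R,c_0>0$, depending only on $r,\mu,\sigma_1,\sigma_2$, with the following property.*

*Let $N\ge1$, and let the weights satisfy (7) and $1-a_1\le c_0/N$. Then there are an $m$-strongly convex function on $R^n$, $n\le N+1$, and a run in which no restart occurs, such that Assumption H holds with constants $L,R$ and*
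$$f(x_k)-f(x^*)\ge c_0k^{-r}\qquad(1\le k\le N).$$
*If $a_1=1$, a single function on a separable Hilbert space gives this bound for all $k$.*

*Proof* Fix $K$ as in Lemmas 4 and 5. We first choose $\lambda_k$, successively for $K<k<K+N$, so that it agrees with (6).

For a trial value $\theta\in[a_1,1]$, define $\lambda_k$ by (11). Then $1-\lambda_k\le C(1-a_1)$, so (20) holds if $c_0$ is small enough in terms of $K$. The resulting $g_k$ depends continuously on $\theta$. By Lemma 4 the first line of (6) applies, and its value lies in $[a_1,a_1+2a_2]\subset[a_1,1]$. We thus have a continuous map of $[a_1,1]$ into itself, and we take $\theta_k$ to be a fixed point. For $k\ge K+N$ put $\lambda_k=1$.

We use the following extension theorem (Azagra et al. 2018; for finite sets, Taylor et al. 2017). If triples $(x_i,g_i,f_i)$ in a Hilbert space satisfy $D_{ij}\ge\|g_i-g_j\|^2/(2L')$ for all $i,j$, then some convex function with $L'$-Lipschitz gradient has value $f_i$ and gradient $g_i$ at every $x_i$.

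By (26), this applies with $L'=2/m$ to the triples $(x_i,\ g_i-mx_i,\ f_i-m\|x_i\|^2/2)$. Adding $m\|x\|^2/2$ gives an $m$-strongly convex function $f$ that interpolates our data, with $L=m+2/m$. Its minimizer and minimum value are $0$. Assumption H holds for any $R\ge\sqrt{2f_K/m}$, and $f_K$ is bounded independently of $N$ and the weights.

Start the method at $x_K$. The first direction is $-g_K$, and its rescaling is $u_K$. The first step satisfies (9), since $t_K=1$, $z_{K+1}=\varepsilon^2$ and $q_*>\mu$. The later steps satisfy (9) by (16), (17) and $t_k=\bar t_k+o(1)$. By (10), (11) and the choice of $\theta_k$, the rescaled directions of the method are our $u_k$. Thus $x_K,\dots,x_{K+N-1}$ is a run.

The lower bound follows from $f_k=(b+o(1))k^{-r}$ for $k>K$ and $f_K>f_{K+1}$, after renumbering and decreasing $c_0$. These $N$ points and their gradients lie in the span of $x_K,e_K,\dots,e_{K+N-1}$, and we restrict $f$ to that span. If $a_1=1$, then every $\lambda_k$ equals 1, and the whole infinite sequence is a run. ∎

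## Numerical values

Table 2 evaluates (8). Its first row uses the line search constants of the experiments of Xu and Kong. A dash means that $\sigma_1+\sigma_2>1$.

**Table 2 The exact dimension-free exponent $p$ at $a_1=1$**

| $\mu$ | $\sigma_1=\sigma_2$ | DY with (3) | FR with (4) | FR with (3) |
|---|---|---|---|---|
| 0.4 | 0.6 | 1/3 | 4/51 | – |
| 0.1 | 0.8 | 1/17 | 1/129 | – |
| 0.1 | 0.5 | 1/14 | 1/39 | 0 |
| 0.1 | 0.4 | 1/13 | 1/29 | 1/69 |
| $10^{-4}$ | 0.1 | $\approx9.1\times10^{-5}$ | $\approx7.5\times10^{-5}$ | $\approx7.3\times10^{-5}$ |

## Conclusion

Under Assumption H, the dimension-free worst-case exponent of DY and FR is exactly $\gamma/(1-\gamma)$, with $\gamma$ as in Table 1. It is always below the exponent 1 guaranteed by steepest descent, and it tends to zero with $\mu$. For FR with the strong Wolfe constant $1/2$, global convergence holds but no dimension-free polynomial rate does.

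The results also measure what each device of Xu and Kong contributes. Their search (4) strictly raises the exponent of FR, because
$$(1-\sigma_2)(1+\sigma_1)-(1-\sigma_1-\sigma_2)(1+2\sigma_1)=\sigma_1(2\sigma_1+\sigma_2)>0.$$
Their choice $a_1<1$ restores an $O(1/k)$ bound. By Theorem 3, this bound holds with a constant independent of the weights after $O\big((1-a_1)^{-1}\log\frac{2}{1-a_1}\big)$ iterations. By Theorem 6 with $r<1$, that delay is optimal up to the logarithm as $a_1\to1$.

In our examples the dimension grows with $N$, and the condition number depends on $r$. We have not determined the exponent for a fixed dimension or a fixed condition number, and we do not claim that the term $1/k$ in (15) is sharp.
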